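\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\V}{\mathbf V}
\newcommand{\br}{\mathbf r}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{On multifold perfect codes in the sum-rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11T71; 05E30; 94B75}
\keywords{Sum-rank metric; multifold perfect code; Lloyd's condition; local-global principle}

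\begin{document}

\begin{abstract}
A code is $\lambda$-fold perfect of radius $k$ if every ball of radius $k$ contains exactly $\lambda$ codewords. We ask which sum-rank metric spaces over $\F_q$ contain a nontrivial code of this kind. We prove that at least $q$ blocks are needed, whatever their sizes, and that this bound is attained. For two blocks of equal size there are exactly three cases, all binary and of radius two. We deduce that a nontrivial perfect code, linear or not, needs at least $q+1$ blocks. For $t$ blocks of a fixed size $n\times m$ and radius $2\le k\le n\le m$, we prove a local-global principle: when $t$ is large, a multifold perfect code exists if and only if one explicit congruence is solvable. In this setting, if $(q,k)\ne(2,2)$, we also determine which codimensions between $nm$ and $\frac12\log_q t-O(1)$ occur. In particular, for every $q$ and every $k\ge2$, blocks with $k$ rows and $m\ge k$ columns give multifold perfect codes of radius $k$ for all $t$ in an infinite arithmetic progression.
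\end{abstract}

\maketitle

\section{Introduction}

Let $(X,d)$ be a finite metric space whose balls of radius $k$ all have the same size $\V_k$. To avoid trivial cases, we always take $k$ positive and smaller than the diameter. A non-empty proper subset $\cC$ of $X$ is a \emph{$\lambda$-fold perfect code} of radius $k$ if each ball of radius $k$ contains exactly $\lambda$ of its elements. Double counting gives
\begin{equation}\label{eq:count}
|\cC|\,\V_k=\lambda\,|X|.
\end{equation}
For $\lambda=1$ these are the perfect codes. For unspecified $\lambda$ one speaks of \emph{multifold perfect codes}, or \emph{perfect multiple coverings}. They are the codes that attain the sphere-packing bound for list decoding with lists of size $\lambda$.

In the Hamming metric over $\F_q$, Krotov \cite{Krotov} determined all parameters of multifold perfect codes of radius one. For larger radius the problem depends on the integer zeros of Krawtchouk polynomials and is open; see \cite[Section 14.2]{CHLL} and \cite{CS,DG}. Already for radius two, a certain linear function of the length has to be a perfect square, so the admissible lengths have density zero. In the rank metric there are no nontrivial perfect codes \cite{Chihara,Loidreau}, and integer zeros of $q$-Krawtchouk polynomials are studied in \cite{Chihara,CS}.

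The sum-rank metric, in which a tuple of $t$ matrices (its \emph{blocks}) is weighted by the sum of their ranks, contains both settings. Its perfect codes were first considered by Mart\'inez-Pe\~nas \cite{MP}. Del Prete, Roccolano and Zullo \cite{DRZ} excluded linear perfect codes with equal square blocks for many parameters. They treated two blocks in detail, leaving open, among others, the cases $q=4$ and $q=k=2$. Perfect sum-rank codes have since been studied through association schemes by Shi, Wang and Sol\'e \cite{SWS}, and through eigenvalue and semidefinite programming bounds by Abiad, Khramova, Polak and Zullo \cite{AKPZ}.

Two tools are used in \cite{DRZ}. The first compares $\V_k$ with the Singleton-like bound, and it needs the balls to be disjoint. The second is the congruence
\begin{equation}\label{eq:DRZ}
\V_k\equiv(-1)^k\binom{t-1}{k}\pmod q ,
\end{equation}
which does not. Indeed, if $\V_k$ is coprime to $q$, then \eqref{eq:count} excludes $\lambda$-fold perfect codes for every $\lambda$. This leads to a question that does not seem to have been considered.

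\begin{quote}
\emph{Which sum-rank metric spaces contain a multifold perfect code? Are congruences the only obstruction?}
\end{quote}

We fix the notation in Section \ref{sec:prel}, and in Section \ref{sec:balls} we express the question through character sums over balls. In Section \ref{sec:few} we consider spaces with few blocks. Without assuming linearity, we prove that:
\begin{itemize}
\item a multifold perfect code needs at least $q$ blocks, whatever their sizes, and $q$ blocks of size $2\times2$ suffice (see Theorem \ref{thm:threshold});
\item in $\F_q^{n\times m}\oplus\F_q^{n\times m}$, with $n\le m$, such a code exists exactly when $q=k=2$ and the block size is $2\times2$, $2\times3$ or $4\times4$ (see Theorem \ref{thm:two}, which also gives all values of $\lambda$);
\item a perfect code needs at least $q+1$ blocks, whatever their sizes (see Theorem \ref{thm:perfect}).
\end{itemize}
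The last bound is attained by a Hamming code, and it settles all the two-block cases left open in \cite{DRZ}.

Section \ref{sec:many} contains our main results. They concern blocks of a fixed size $n\times m$ and radius $2\le k\le n\le m$, and involve an explicit non-zero integer $\kappa_k$ depending only on $q$ and $k$. For $t$ large we prove that:
\begin{itemize}
\item a multifold perfect code exists if and only if Lloyd's equation is solvable modulo $q^{nm}\kappa_k$, so that the set of admissible $t$ is eventually periodic (see Theorem \ref{thm:localglobal});
\item if $(q,k)\neq(2,2)$ and $nm\le\rho\le\frac12\log_qt-O(1)$, there is a linear one of codimension $\rho$ if and only if $q^\rho$ divides $\V_k$ and Lloyd's equation is solvable modulo $\kappa_k$, which is then coprime to $q$ (see Theorem \ref{thm:index}, which also covers non-linear codes).
\end{itemize}
So, in this range, congruences are the only obstruction, in contrast with the Hamming metric. The reason is that Lloyd's equation has $k$ independent unknowns once the blocks have at least $k$ rows, and it is linear in the last of them.

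In Section \ref{sec:explicit} we make the conditions explicit for radius two. This reveals an obstruction modulo $q+2$, which also applies to perfect codes. We then show that the conditions can be met over every field and for every radius $k\ge2$, by taking $n=k$.

\section{Sum-rank metric codes}\label{sec:prel}

Throughout, $q$ is a power of a prime $p$ and
\[
\Pi=\bigoplus_{i=1}^t\F_q^{n_i\times m_i},\qquad 1\le n_i\le m_i,\qquad N=n_1+\dots+n_t .
\]
We write $\qb{a}{b}$ for the Gaussian binomial coefficient in base $q$, and we put
\[
g_j=|\mathrm{GL}_j(\F_q)|=\prod_{i=0}^{j-1}(q^j-q^i),\qquad (z;q)_j=\prod_{i=0}^{j-1}(1-q^iz).
\]
The coefficient of $z^k$ in a power series $f$ is denoted by $[z^k]f$.

\begin{definition}
The \textbf{rank profile} of $X=(X_1,\dots,X_t)\in\Pi$ is $\br(X)=(\rk X_1,\dots,\rk X_t)$. The \textbf{sum-rank distance} of $X$ and $Y$ is $\sum_i\rk(X_i-Y_i)$. The \textbf{ball} $B(X,k)$ consists of the points at distance at most $k$ from $X$, and its size is the \textbf{volume} $\V_k$.
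\end{definition}

The diameter of $\Pi$ is $N$, so the radius will always satisfy $1\le k<N$.

\begin{definition}
A non-empty proper subset $\cC$ of $\Pi$ is a \textbf{$\lambda$-fold perfect code} of radius $k$ if $|\cC\cap B(X,k)|=\lambda$ for all $X\in\Pi$. Its \textbf{index} is the denominator $h$ of the fraction $|\cC|/|\Pi|=\lambda/\V_k$ in lowest terms.
\end{definition}

The index is a power of $p$ dividing $\V_k$. If $\cC$ is an additive subgroup, then $h=[\Pi:\cC]$, and for $1\le u<h$ any union of $u$ cosets of $\cC$ is $(u\V_k/h)$-fold perfect.

Fix a nontrivial additive character $\psi$ of $\F_q$. The characters of $\Pi$ are the maps $\chi_Y(X)=\psi(\sum_i\tr(X_iY_i^\top))$ with $Y\in\Pi$. For a subgroup $\cD$ of $\Pi$, let $\cD^\perp$ be the common kernel of the $\chi_Y$ with $Y\in\cD$. It has index $|\cD|$, and it is linear over a subfield of $\F_q$ whenever $\cD$ is.

\section{Spheres, balls and Lloyd's condition in the sum-rank metric}\label{sec:balls}

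We begin with a single block $\F_q^{n\times m}$, where $n\le m$. If $Y$ has rank $r$, put
\[
P_j(r)=\sum_{\rk X=j}\chi_Y(X),\qquad F_r(z)=\sum_{j=0}^nP_j(r)z^j .
\]
Then $s_j=P_j(0)$ is the number of matrices of rank $j$, and $|P_j(r)|\le s_j$. The $P_j(r)$ are the eigenvalues of the bilinear forms scheme.

\begin{proposition}[see \cite{Delsarte} and {\cite[Section 9.5]{BCN}}]
For $0\le r,r',j\le n$ we have
\begin{gather}
F_r(z)=\sum_{i=0}^{n-r}q^{im}\qb{n-r}{i}z^i\,(z;q)_{n-i},\label{eq:F}\\
\sum_{i=0}^nP_i(r)P_{r'}(i)=q^{nm}\delta_{rr'},\label{eq:inv}\\
P_1P_j=b_{j-1}P_{j-1}+(s_1-b_j-c_j)P_j+c_{j+1}P_{j+1},\label{eq:rec}
\end{gather}
where $P_{-1}=P_{n+1}=0$, $b_j=q^{2j}\frac{(q^{n-j}-1)(q^{m-j}-1)}{q-1}$ and $c_j=q^{j-1}\frac{q^j-1}{q-1}$.
\end{proposition}

In particular $P_1(r)=(q^{n+m-r}-q^n-q^m+1)/(q-1)$. If $r\geq1$, then \eqref{eq:F} shows that $1-z$ divides $F_r(z)$, and we write
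\[
\frac{F_r(z)}{1-z}=\sum_{j=0}^{n-1}G_j(r)z^j .
\]

\begin{lemma}\label{lem:digits}
The left-hand sides below are integers, and
\begin{align*}
(-1)^jq^{-\binom j2}P_j(r)&\equiv\qb nj\pmod{q^{m-j+1}} &&(0\le j\le n),\\
(-1)^jq^{-\binom{j+1}2}G_j(r)&\equiv\qb{n-1}j\pmod{q^{m-j}} &&(0\le j<n,\ r\ge1).
\end{align*}
In particular, both are congruent to $1$ modulo $q$.
\end{lemma}
\begin{proof}
Expand \eqref{eq:F} by means of $(z;q)_l=\sum_j(-1)^jq^{\binom j2}\qb ljz^j$. The term $i=0$ gives the right-hand side of the first congruence. A term with $1\le i\le j$ contributes to $P_j(r)$ a multiple of $q^{im+\binom{j-i}2}$, and $im+\binom{j-i}2-\binom j2\ge i(m-j+1)$. For $G_j(r)$ we replace $(z;q)_{n-i}$ by $(qz;q)_{n-1-i}$ and use $im+\binom{j-i+1}2-\binom{j+1}2\ge i(m-j)$.
\end{proof}

We now return to $\Pi$. If $Y$ has rank profile $\br=(r_1,\dots,r_t)$, then the sum of $\chi_Y$ over $B(0,k)$ equals
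\begin{equation}\label{eq:L}
L_k(\br)=[z^k]\,\frac{1}{1-z}\prod_{i=1}^tF_{r_i}(z),
\end{equation}
where each factor is formed with the size of its own block. Note that $L_k(\mathbf 0)=\V_k>0$. We call $L_k(\br)=0$ \textbf{Lloyd's equation}. The next statement is the usual Fourier criterion; see \cite{CHLL,DG} for the Hamming metric.

\begin{proposition}\label{prop:lloyd} \textbf{(Lloyd's condition)}\\
A non-empty proper subset $\cC$ of $\Pi$ is multifold perfect of radius $k$ if and only if $L_k(\br(Y))=0$ for every $Y\ne0$ with $\sum_{X\in\cC}\chi_Y(X)\neq0$. Consequently:
\begin{enumerate}
\item for a non-zero subgroup $\cD$, the code $\cD^\perp$ is multifold perfect of radius $k$ if and only if $L_k(\br(Y))=0$ for all non-zero $Y\in\cD$;
\item $\Pi$ contains a multifold perfect code of radius $k$ if and only if Lloyd's equation has a solution, and in that case it contains a linear one.
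\end{enumerate}
\end{proposition}
\begin{proof}
The convolution of the indicator functions of $\cC$ and $B(0,k)$ is constant exactly when its Fourier transform vanishes at all $Y\neq0$. This gives the criterion. The transform of the indicator of $\cD^\perp$ has support $\cD$, which gives (1). For (2), the indicator of a code is not constant, so its transform is non-zero at some $Y\ne0$. Conversely, if $L_k(\br(Y))=0$, then $Y\neq 0$ and we take $\cD=\F_qY$.
\end{proof}

For square blocks and radius $N-2$ the equation has a simple form.

\begin{lemma}\label{lem:top}
Suppose that all blocks have size $n\times n$, and let $\br\ne\mathbf 0$. Then $L_{N-2}(\br)=0$ if and only if
\[
\sum_{i=1}^tq^{n+1-r_i}=t\big((q-1)q^n+1\big)-(q-1)^2q^{n-1}.
\]
\end{lemma}
\begin{proof}
The polynomial $\prod_iF_{r_i}$ vanishes at $z=1$, so $-L_{N-2}(\br)$ is the sum of its coefficients of $z^N$ and $z^{N-1}$. Since $P_n(r)\ne0$ by Lemma \ref{lem:digits}, this sum vanishes exactly when $1+\sum_iP_{n-1}(r_i)/P_n(r_i)=0$. The assertion follows because \eqref{eq:rec} with $j=n$ gives
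\[
\frac{P_{n-1}(r)}{P_n(r)}=\frac{P_1(r)-s_1+c_n}{b_{n-1}}=\frac{q^{n+1-r}-(q-1)q^n-1}{(q-1)^2q^{n-1}}.\qedhere
\]
\end{proof}

\section{Multifold perfect codes with few blocks}\label{sec:few}

The congruence \eqref{eq:DRZ} gives no obstruction when $k\ge t$. We first find a substitute that works for every radius and for blocks of any sizes.

Let $\Lambda$ be the multiset obtained by joining the lists $(0,1,\dots,n_i-1)$, for $1\le i\le t$, and deleting one zero. It has $N-1$ elements. Let $w$ be the sum of the $k$ smallest ones and let $a$ be the $k$-th smallest. Suppose that $a$ occurs $\mu$ times in $\Lambda$, and $\nu$ times among the $k$ smallest elements.

\begin{proposition}\label{prop:cong}
For every $\br\neq\mathbf 0$ we have
\[
L_k(\br)\equiv(-1)^k\binom{\mu}{\nu}q^w\pmod{q^{w+1}}.
\]
\end{proposition}
\begin{proof}
We may assume that $r_1\geq1$ and that the zero was deleted from the first list. By \eqref{eq:L},
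\[
L_k(\br)=\sum_{k_1+\dots+k_t=k}G_{k_1}(r_1)\prod_{i=2}^tP_{k_i}(r_i),
\]
where $k_i$ is at most the length of the $i$-th list. Associate with each term the selection of the $k_i$ smallest elements of the $i$-th list, for all $i$. If the selected elements have sum $w'$, then by Lemma \ref{lem:digits} the term is congruent to $(-1)^kq^{w'}$ modulo $q^{w'+1}$. We have $w'\ge w$, with equality exactly when the selection consists of all elements smaller than $a$ and of $\nu$ copies of $a$. The copies of $a$ lie in distinct lists, so there are $\binom\mu\nu$ such terms.
\end{proof}

For $k<t$ we have $w=0$, $\mu=t-1$ and $\nu=k$, and the right-hand side is that of \eqref{eq:DRZ}.

\begin{theorem}\label{thm:threshold}
If $\Pi$ contains a multifold perfect code of radius $k$, then $t\ge q$. If moreover $t=q$, then $k\ge q$ and $n_i\ge2$ for all $i$. Conversely, for every $q$ the space $(\F_q^{2\times2})^q$ contains a multifold perfect code of radius $2q-2$.
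\end{theorem}
\begin{proof}
By Propositions \ref{prop:lloyd} and \ref{prop:cong}, $q$ divides $\binom\mu\nu$. By Kummer's theorem, a prime power dividing $\binom\mu\nu$ is at most $\mu$. Hence $q\le\mu\le t$. If $t=q$, then $a$ occurs in all the lists, so $a\ge1$. Thus all $n_i$ are at least $2$, and $k$ exceeds the number $q-1$ of zeros in $\Lambda$.

For the converse, take $n=2$, $t=q$ and $\br=(1,1,0,\dots,0)$ in Lemma \ref{lem:top}. Both sides are equal to $q^4-2q^3+2q^2$.
\end{proof}

\begin{remark}
For $t<q$ we have shown that convolution with a ball is invertible. Thus a complex function on $\Pi$ is determined by its sums over the balls of any one radius $k<N$.
\end{remark}

For two blocks only the binary field remains. We now solve this case when the blocks have the same size.

\begin{theorem}\label{thm:two}
Let $n\le m$. The space $\F_q^{n\times m}\oplus\F_q^{n\times m}$ contains a $\lambda$-fold perfect code of radius $k$ if and only if $q=k=2$ and $\lambda=u\lambda_0$ for an integer $1\le u<2^m$, where
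\[
(n,m,\lambda_0)\in\{(2,2,28),\ (2,3,71),\ (4,4,4111)\}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:threshold} we may assume $q=2$. Here $\Lambda=\{0,1,1,\dots,n-1,n-1\}$. If $k$ is odd, then $\nu=\mu$, and $L_k$ has no zero by Proposition \ref{prop:cong}. So let $k=2a$ with $1\le a\le n-1$, and let $\br\ne\mathbf0$, say $r_1\ge1$.

\smallskip\noindent\textbf{Case 1:} $2\le a\le m-2$.\\
We have $L_k(\br)=\sum_dG_{a+d}(r_1)P_{a-d}(r_2)$, and the term with index $d$ is divisible by $2^{a^2+d^2+d}$. Only $d=0$ and $d=-1$ matter modulo $2^{a^2+2}$, so Lemma \ref{lem:digits} gives
\[
2^{-a^2}L_k(\br)\equiv\qb{n-1}{a}\qb{n}{a}+\qb{n-1}{a-1}\qb{n}{a+1}\pmod4 .
\]
For $0<j<l$ we have $\qb lj\equiv3\pmod 4$. The right-hand side is therefore congruent to $9+9$ if $a<n-1$, and to $3+3$ if $a=n-1$. Hence $L_k(\br)\neq0$.

\smallskip\noindent\textbf{Case 2:} $a\ge2$ and $a\geq m-1$.\\
Then $m=n\ge3$ and $k=2n-2$. By Lemma \ref{lem:top}, a zero would satisfy
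\[
2^{n+1-r_1}+2^{n+1-r_2}=2^n+2^{n-1}+2 .
\]
This is impossible, since the right-hand side has three non-zero binary digits.

\smallskip\noindent\textbf{Case 3:} $a=1$, that is, $k=2$.\\
Put
\[
\sigma=\qb{n-r_1}1+\qb{n-r_2}1,\qquad \pi=\qb{n-r_1}1\qb{n-r_2}1+\qb{n-r_1}2+\qb{n-r_2}2 .
\]
From \eqref{eq:F} and \eqref{eq:L} we get
\[
L_2(\br)=E-3(2^{n-1}-1)2^m\sigma+4^m\pi,\qquad E=[z^2]\frac{(z;2)_n^2}{1-z}=\frac{(5\cdot2^n-8)(2^n-2)}3 .
\]
A zero requires $2^m\mid E$. The exact power of $2$ in $E$ is $2^3$ for $n=2$, $2^6$ for $n=3$, and $2^4$ for $n\ge4$. This leaves the three sizes in the statement, and $n=3$ with $3\le m\le6$.

For $n=3$ the equation is $2^{6-m}-9\sigma+2^m\pi=0$, and $(\sigma,\pi)$ is one of
\[
(0,0),\ (1,0),\ (2,1),\ (3,1),\ (4,4),\ (6,11),\ (7,7),\ (8,14),\ (10,29).
\]
For $m=3,4,5,6$ it forces $\sigma\equiv0,4,18,57\pmod{2^m}$, respectively. The only candidates are $(m,\sigma)=(3,0),(3,8),(4,4)$, for which the left-hand side equals $8$, $48$, $32$. So there is no zero.

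For the other three sizes we obtain the following values.
\[
\begin{array}{|c|c|c|c|}
\hline
(n,m)&2^{-m}L_2&\text{a zero }\br&\V_2\\ \hline
(2,2)&2-3\sigma+4\pi&(1,1)&4\cdot28\\
(2,3)&1-3\sigma+8\pi&(2,0)&8\cdot71\\
(4,4)&21-21\sigma+16\pi&(4,3)&16\cdot4111\\ \hline
\end{array}
\]
Let $Y$ have the listed profile, and identify the rows of the blocks with elements of $\F_{2^m}$. All non-zero elements of $\cD=\F_{2^m}Y$ have the same profile, so $\cD^\perp$ is multifold perfect of index $2^m$. Unions of its cosets give all the stated values of $\lambda$.

It remains to show that the index of any multifold perfect code $\cC$ divides $2^m$. In the last two rows this holds because the index is a power of $2$ dividing $\V_2$. In the first row, $(\sigma,\pi)$ is one of the first five pairs listed above, and $\br=(1,1)$ is the only zero. Let $U\subseteq\F_2^{2\times2}$ be a field with four elements, and let $A=U^\perp\oplus\{0\}$. No element of $A^\perp=U\oplus\F_2^{2\times2}$ has profile $(1,1)$. By Poisson summation and Proposition \ref{prop:lloyd}, $|\cC\cap A|=4|\cC|/|\Pi|$. So the index divides $4$.
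\end{proof}

For perfect codes we can also exclude $t=q$. We use the comparison with the Singleton-like bound from \cite{Loidreau,DRZ}, with an estimate adapted to blocks of different sizes.

\begin{theorem}\label{thm:perfect}
If $\Pi$ contains a perfect code of radius $k$, with $1\le k<N$, then $t\ge q+1$.
\end{theorem}
\begin{proof}
Suppose not. By Theorem \ref{thm:threshold} we have $t=q\le k$ and $m_i\ge n_i\ge2$ for all $i$. The code has at least two words and minimum distance at least $2k+1$, so $2k<N$. Let $\Sigma$ be the largest total length of $2k$ of the $N$ rows. Deleting these rows is injective on the code (this is the Singleton-like bound of \cite{BGR}), and hence $\V_k\ge q^\Sigma$.

Consider an $n\times m$ block and $1\le j\le n$, and put $e=\min\{j,n-j\}$. Since $g_e\ge(q-1)q^{2(e-1)}$ for all $e\ge0$, we have
\[
s_j\le\qb ne q^{mj}\le\frac{q^{m(j+e)}}{g_e}\le\frac{q^{m(j+e)+2(j-e)}}{(q-1)q^{2(j-1)}}.
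\]
Now fix a rank profile $(k_1,\dots,k_t)$ with sum $l\le k$, and put $e_i=\min\{k_i,n_i-k_i\}$. Choose $k_i+e_i$ rows in the $i$-th block, and complete this choice to $2k$ rows. Every row has length at least $2$, so
\[
\Sigma\ge\sum_i\big(m_i(k_i+e_i)+2(k_i-e_i)\big)+4(k-l).
\]
The number of points with this profile is therefore at most
\begin{equation}\label{eq:term}
q^{\Sigma-4(k-l)}\prod_{i:\,k_i\ge1}\frac1{(q-1)q^{2(k_i-1)}}.
\end{equation}
Summing over the profiles gives $1\le q^{-\Sigma}\V_k\le f_k$, where
\[
f(z)=\sum_jf_jz^j=\frac1{1-z/q^4}\left(1+\frac{z}{(q-1)(1-z/q^2)}\right)^{q}.
\]

\noindent\textbf{Case 1:} $q\ge3$.\\
We have $f_k\le f(q)/q^k$. If $q\ge4$, then $f(q)\le\frac{64}{63}(25/9)^q<q^k$. If $q=3$, then $f(3)<36$, which settles $k\geq4$, and a direct expansion gives $f_3<1/3$. In all cases $f_k<1$, a contradiction.

\smallskip\noindent\textbf{Case 2:} $q=2$.\\
Here $f_0=1$ and $f_j=(4j-2)4^{1-j}+f_{j-1}/16$. So $f_2<2$, and by induction $f_k\le\frac58+\frac18<1$ for $k\ge3$. Hence $k=2$. Marking the second block with a prime, we have $\V_2=(1+s_1)(1+s_1')+s_2+s_2'$, and $s_2,s_2'\le2^{\Sigma-2}$ by \eqref{eq:term}. It follows that
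\[
2^{n_1+m_1+n_2+m_2}>(1+s_1)(1+s_1')\ge2^{\Sigma-1}.
\]
Since $\Sigma\ge2m_1+2m_2$, both blocks are square and $\Sigma=2m_1+2m_2$. If $m_1>m_2$, then $n_1\ge3$ and $\Sigma\ge3m_1+m_2$, which is impossible. By symmetry the blocks have the same size. This contradicts Theorem \ref{thm:two}, where $\lambda=1$ does not occur.
\end{proof}

The Hamming code of length $q+1$, viewed as a code with $1\times1$ blocks, attains this bound.

\section{Larger number of blocks}\label{sec:many}

In this section $\Pi=(\F_q^{n\times m})^t$, and $q$ and $2\le k\le n\le m$ are fixed. All constants may depend on $q,n,m,k$, but not on $t$ or on the index.

\begin{definition}
The numbers $\kappa_j=\kappa_j(q)$ are defined by
\[
\log\sum_{j\ge0}\frac{x^j}{g_j}=\sum_{j\ge1}\kappa_j\frac{x^j}{g_j}.
\]
\end{definition}

For instance, $\kappa_1=1$, $\kappa_2=-(q-1)(q+2)/2$ and $\kappa_3(2)=29$. Up to sign, $\kappa_j$ is the M\"obius number of the poset of direct sum decompositions of $\F_q^j$; see \cite{Stanley}.

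\begin{lemma}\label{lem:kappa}
Each $\kappa_j$ is a non-zero integer. Moreover $\kappa_j\equiv1\pmod p$, except that $\kappa_2(2)=-2$.
\end{lemma}
\begin{proof}
We have
\[
\kappa_j=\sum_{l=1}^j\frac{(-1)^{l-1}}{l}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\frac{g_j}{g_{j_1}\cdots g_{j_l}}.
\]
The inner sum counts the ordered decompositions of $\F_q^j$ into $l$ non-zero direct summands, so it is divisible by $l!$. Thus $\kappa_j\in\Z$. The term $l=1$ equals $1$. For $l\ge2$ each quotient is divisible by $q^{j_1(j-j_1)}$, and hence by $q^{j-1}$. Unless $q=j=2$ we have $q^{j-1}>j\ge l$, so these terms are still divisible by $p$ after division by $l$.
\end{proof}

We now choose convenient unknowns for Lloyd's equation. For a rank profile $\br$ put
\[
T_j(\br)=\sum_{i=1}^tP_j(r_i)\quad(0\le j\le n),\qquad T(\br)=(T_1(\br),\dots,T_k(\br)).
\]
Thus $T_0(\br)=t$ and $T_j(\mathbf0)=ts_j$.

\begin{lemma}\label{lem:poly}
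There are rational numbers $\gamma_{ji}$, independent of $t$, with the following property. Put $T_0=t$ and
\[
C_j=\frac1j+\kappa_jT_j+\sum_{i=0}^{j-1}\gamma_{ji}T_i,\qquad \cL_j(t,T)=[z^j]\exp\Big(\sum_{i=1}^kC_iz^i\Big).
\]
Then $L_k(\br)=\cL_k(t,T(\br))$ for all $\br$. Moreover,
\begin{equation}\label{eq:C12}
C_1=1+T_1,\qquad C_2=\frac12+\kappa_2T_2-\frac{q^n+q^m-q-2}2\,T_1-\frac{s_1}2\,t .
\end{equation}
\end{lemma}
\begin{proof}
Put $y=q^{n-r}$, so that $\qb{n-r}i=g_i^{-1}\prod_{l<i}(y-q^l)$. By \eqref{eq:F}, for $j\le n$ the function $P_j(r)$ is a polynomial of degree $j$ in $y$ with leading coefficient $q^{jm}/g_j$. Expanding the logarithm, we see that $[z^j]\log F_r(z)$ is a polynomial of degree $j$ in $y$ with leading coefficient $\kappa_jq^{jm}/g_j$. It can therefore be written as $\kappa_jP_j(r)+\sum_{i<j}\gamma_{ji}P_i(r)$. Taking the logarithm of the series in \eqref{eq:L} proves the first assertion. The first two coefficients of $\log F_r$ are $P_1$ and $P_2-P_1^2/2$, and \eqref{eq:rec} gives
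\[
P_1^2=s_1+(q^n+q^m-q-2)P_1+q(q+1)P_2 .
\]
This proves \eqref{eq:C12}.
\end{proof}

Fix a positive integer $D$ such that the polynomial $D\cL_k$ in $t,T_1,\dots,T_k$ has integer coefficients. The next proposition is the main step, as it turns a solution of a congruence into an exact solution. The approximation of Lloyd polynomials by Hermite polynomials was used by Bannai \cite{Bannai} to prove non-existence in the Hamming metric. Here it shows that the unknowns act on $k$ different scales, so that each of them can correct the rounding error left by the previous one.

\begin{proposition}\label{prop:key}
For every $\eta>0$ there is $\varepsilon>0$ with the following property. Let $t$ and $h$ be positive integers with $h\le\varepsilon\sqrt t$, and let $T^*\in\Z^k$ satisfy $\cL_k(t,T^*)\in h\kappa_k\Z$. Then there is $T\in T^*+h\Z^k$ such that
\[
\cL_k(t,T)=0\qquad\text{and}\qquad\sqrt t\le T_j\le\eta t\quad(1\le j\le k).
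\]
\end{proposition}
\begin{proof}
Since $t\ge\varepsilon^{-2}$, we may assume that $t$ is as large as needed.

\smallskip\noindent\textbf{Step 1:} the size of the derivatives.\\
Write $T_1=u_1\sqrt t$ and $T_j=u_jt$ for $j\ge2$. Let $u$ range over a compact set on which $u_2>0$, and put $v=s_1-2\kappa_2u_2$. Then $v>s_1\ge9$. By Lemma \ref{lem:poly}, up to errors $O(t^{-1/2})$, the numbers $t^{-i/2}C_i$ are equal to $u_1$ for $i=1$, to $-v/2$ for $i=2$, and to $0$ for $i\ge3$. Hence, uniformly in $u$ and for $j\le k$,
\begin{equation}\label{eq:herm}
t^{-j/2}\cL_j(t,T)=H_j(u)+O(t^{-1/2}),
\end{equation}
where
\[
H_j(u)=[z^j]e^{u_1z-vz^2/2}=\frac{v^{j/2}}{j!}\He_j\Big(\frac{u_1}{\sqrt v}\Big)
\]
and $\He_j$ is the monic Hermite polynomial with generating function $e^{xz-z^2/2}$.

Let $\xi$ be the largest zero of $\He_k$. The zeros of consecutive Hermite polynomials interlace, so $\xi\ge1$ and $\He_j(\xi)>0$ for $j<k$. Put
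\[
u^\circ=\big(\xi\sqrt{s_1-\kappa_2\eta},\ \eta/2,\dots,\eta/2\big).
\]
Then $u_1^\circ\geq3$ and $H_k(u^\circ)=0$. Choose $0<\delta\le\min\{1,\eta/4\}$ such that $H_0,\dots,H_{k-1}$ are positive on the cube $\max_j|u_j-u^\circ_j|\le\delta$. Let $\Omega$ be the corresponding box of real vectors $T$, and let $T^\circ$ be its centre. Its half-width is $\delta\sqrt t$ in the first coordinate and $\delta t$ in the others. For large $t$, all points of $\Omega$ satisfy $\sqrt t\le T_j\le\eta t$.

By the definition of $\cL_k$,
\[
\frac{\partial\cL_k}{\partial T_j}=\kappa_j\cL_{k-j}+\sum_{i=j+1}^k\gamma_{ij}\cL_{k-i},
\]
and $\kappa_j\neq0$ by Lemma \ref{lem:kappa}. By \eqref{eq:herm} there is thus a constant $c\ge1$ such that, for large $t$,
\begin{equation}\label{eq:der}
|\cL_k(t,T^\circ)|\le ct^{(k-1)/2},\qquad c^{-1}t^{(k-j)/2}\le\Big|\frac{\partial\cL_k}{\partial T_j}\Big|\le ct^{(k-j)/2}\quad\text{on }\Omega .
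\end{equation}

\noindent\textbf{Step 2:} successive rounding.\\
Put $M=D|\kappa_k|h$ and $\Gamma=T^*+M\Z^k$. By the choice of $D$, all values of $\cL_k(t,\cdot)$ on $\Gamma$ lie in $h\kappa_k\Z$. We take $\varepsilon$ so small that $(k+3)c^2M\le\delta\sqrt t$. For $j=1,\dots,k-1$ we construct a point $T^{(j)}\in\Gamma\cap\Omega$ such that
\begin{equation}\label{eq:ind}
|\cL_k(t,T^{(j)})|\le(k+1)cMt^{(k-j)/2},\qquad |T_i^{(j)}-T_i^\circ|\le M\quad\text{for }i>j .
\end{equation}
For $T^{(1)}$ take any point of $\Gamma$ within $M$ of $T^\circ$ in each coordinate. Then \eqref{eq:ind} follows from \eqref{eq:der} and the mean value theorem.

Let $2\le j\le k$, and suppose that $T^{(j-1)}$ is given. Consider the segment obtained by changing its $j$-th coordinate by at most $(k+1)c^2M\sqrt t+M$. This segment lies in $\Omega$, by the choice of $\varepsilon$. By \eqref{eq:der} and \eqref{eq:ind}, the function $\cL_k(t,\cdot)$ is monotone on it and has a zero $Z$ at distance at most $(k+1)c^2M\sqrt t$ from $T^{(j-1)}$.

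If $j<k$, let $T^{(j)}$ be a point of $\Gamma$ on the segment within $M$ of $Z$. The upper bound for the derivative in \eqref{eq:der} gives \eqref{eq:ind}. If $j=k$, then $\partial\cL_k/\partial T_k=\kappa_k$ is constant, and so
\[
Z_k-T_k^{(k-1)}=-\cL_k(t,T^{(k-1)})/\kappa_k\in h\Z .
\]
Thus $T=Z$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:localglobal} \textbf{(Local-global principle)}\\
Let $2\le k\le n\le m$. For all sufficiently large $t$, the space $(\F_q^{n\times m})^t$ contains a multifold perfect code of radius $k$ if and only if
\[
L_k(\br)\equiv0\pmod{q^{nm}\kappa_k}
\]
for some $\br\in\{0,\dots,n\}^t$. In particular, the set of $t$ for which such a code exists is eventually periodic.
\end{theorem}
\begin{proof}
The condition is necessary by Proposition \ref{prop:lloyd}. Suppose that it holds for $\br$. Apply Proposition \ref{prop:key} with $\eta=1/n$, $h=q^{nm}$ and $T^*=T(\br)$, obtaining $T_1,\dots,T_k$. Put $T_0=t$, and for $k<j\le n$ choose $T_j\equiv T_j(\br)\pmod h$ with $0\le T_j<h$. Define
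\[
t_r=q^{-nm}\sum_{j=0}^nP_r(j)T_j\qquad(0\le r\le n).
\]
By \eqref{eq:inv}, the same formula with $T_j(\br)$ in place of $T_j$ counts the entries of $\br$ equal to $r$. Since $T_j\equiv T_j(\br)\pmod{q^{nm}}$, each $t_r$ is an integer. For large $t$ we also have $q^{nm}t_r\ge s_r(t-\sum_{j\geq1}T_j)\ge0$. Again by \eqref{eq:inv}, $\sum_rt_rP_j(r)=T_j$ for all $j$, and in particular $\sum_rt_r=t$. A profile $\br'$ with $t_r$ entries equal to $r$, for each $r$, therefore satisfies $L_k(\br')=\cL_k(t,T)=0$. Proposition \ref{prop:lloyd} now gives the code.

For the last assertion, let $Q$ be any positive integer. The polynomials with constant term $1$ form a multiplicative group of order $Q^k$ in $(\Z/Q\Z)[z]/(z^{k+1})$. So $L_k(\br)$ modulo $Q$ depends only on the multiplicities of the entries of $\br$ modulo $Q^k$. For $t\ge(n+1)Q^k$, the solvability of $L_k\equiv0\pmod Q$ thus depends only on $t$ modulo $Q^k$.
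\end{proof}

To obtain codes of large index, that is, with smaller $\lambda$, we need a large subspace whose non-zero elements all solve Lloyd's equation. We build it from orbits of the multiplicative group of a field, as in the construction of multifold spreads used for radius one in \cite[Lemma 1]{Krotov}. The new point is that suitable hyperplanes let us prescribe each $T_j$ separately.

\begin{lemma}\label{lem:realize}
Let $K$ be a subfield of $\F_q$, and let $h$ be a power of $|K|$ with $q^{nm}\le h\le t$. Let $T\in\Z^k$ satisfy
\[
T_j\equiv ts_j\pmod h,\qquad hs_j\le T_j\le\frac{t}{2kq^{nm}}\qquad(1\le j\le k).
\]
Then there is a $K$-linear map $\Phi:\F_h\to\Pi$ such that $T(\br(\Phi(y)))=T$ for all $y\ne0$.
\end{lemma}
\begin{proof}
Put $d=|K|-1$ and $\theta=(h-1)/d$, and let $\alpha_1,\dots,\alpha_\theta$ represent the cosets of $K^*$ in $\F_h^*$. For $0\le i\le k$ fix a matrix $E_i\in\F_q^{n\times m}$ of rank $i$, and put $U_i=(KE_i)^\perp$. Since $h\ge q^{nm}$, there is a $K$-linear surjection $\varphi_i:\F_h\to U_i$. For $1\le j\le k$, orthogonality of characters gives
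\[
\sum_{Y\in U_i}P_j(\rk Y)=|U_i|\cdot|\{X\in KE_i:\rk X=j\}|=|U_i|\,d\,\delta_{ij}.
\]
Thus the sum of $P_j(\rk\varphi_i(y))$ over $y\in\F_h^*$ is $hd\delta_{ij}-s_j$. The rank of $\varphi_i(y)$ is constant on the cosets of $K^*$, so for every $y\ne0$
\begin{equation}\label{eq:orbit}
\sum_{l=1}^\theta P_j\big(\rk\varphi_i(\alpha_ly)\big)=h\delta_{ij}-\frac{s_j}{d}.
\end{equation}
We call the map $y\mapsto(\varphi_i(\alpha_1y),\dots,\varphi_i(\alpha_\theta y))$ an \emph{orbit of type $i$}.

Write $t=A\theta+x$ with $0\le x<\theta$. Then $A\ge1$ and $t\le2Ah$. For $1\le j\le k$ put
\[
x_j=\frac{T_j-xs_j+As_j/d}{h}=\frac{T_j-ts_j}h+\frac{As_j}d .
\]
The second expression shows that $x_j$ is an integer, because $d$ divides $s_j$. The first shows that $x_j\ge0$ and that
\[
\sum_{j=1}^kx_j\le\frac{t}{2hq^{nm}}+\frac{A(q^{nm}-1)}h\le\frac A{q^{nm}}+A\Big(1-\frac1{q^{nm}}\Big)=A .
\]
Let $\Phi$ be the concatenation of $x_j$ orbits of type $j$ for each $j\geq1$, of $A-\sum_jx_j$ orbits of type $0$, and of $x$ zero blocks. It has $t$ blocks. By \eqref{eq:orbit}, for $y\neq0$ we get $T_j(\br(\Phi(y)))=hx_j-As_j/d+xs_j=T_j$.
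\end{proof}

\begin{theorem}\label{thm:index}
Let $2\le k\le n\le m$. There is $\varepsilon=\varepsilon(q,n,m,k)>0$ with the following property. Let $K$ be a subfield of $\F_q$ and let $h$ be a power of $|K|$ with
\[
q^{nm}\le h\le\varepsilon\sqrt t .
\]
If $(q,k)\ne(2,2)$, then the following are equivalent:
\begin{enumerate}
\item[(a)] $(\F_q^{n\times m})^t$ contains a $K$-linear multifold perfect code of radius $k$ and index $h$;
\item[(b)] $(\F_q^{n\times m})^t$ contains a multifold perfect code of radius $k$ and index $h$;
\item[(c)] $h$ divides $\V_k$, and $L_k(\br)\equiv0\pmod{\kappa_k}$ for some $\br\in\{0,\dots,n\}^t$.
\end{enumerate}
If $(q,k)=(2,2)$, then $h\mid\V_2$ is necessary for (b), and $2h\mid\V_2$ is sufficient for (a).
\end{theorem}
\begin{proof}
For all $q$ and $k$, (a) implies (b), and (b) implies (c) by \eqref{eq:count} and Proposition \ref{prop:lloyd}.

Assume (c) if $(q,k)\ne(2,2)$. If $(q,k)=(2,2)$, assume $2h\mid\V_2$ and take $\br=\mathbf0$. Write $D|\kappa_k|=D_1D_2$, where $D_1$ is a power of $p$ and $p\nmid D_2$. By Lemma \ref{lem:kappa}, in both cases $D_1h$ divides $D\V_k$ and $D_2$ divides $DL_k(\br)$. Choose $T^*\in\Z^k$ with
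\[
T^*\equiv T(\mathbf0)\pmod{D_1h},\qquad T^*\equiv T(\br)\pmod{D_2}.
\]
Then $D\cL_k(t,T^*)$ is congruent to $D\V_k$ modulo $D_1h$, and to $DL_k(\br)$ modulo $D_2$. Hence $\cL_k(t,T^*)\in h\kappa_k\Z$.

Apply Proposition \ref{prop:key} with $\eta=1/(2kq^{nm})$, and decrease $\varepsilon$ so that $\varepsilon\le q^{-nm}$. We obtain a zero $T$ of $\cL_k(t,\cdot)$ with $T_j\equiv ts_j\pmod h$ and $hs_j\le\sqrt t\le T_j\le\eta t$. Lemma \ref{lem:realize} gives a $K$-linear map $\Phi$ with $L_k(\br(\Phi(y)))=0$ for all $y\ne0$. It is injective, because $L_k(\mathbf0)\ne0$. By Proposition \ref{prop:lloyd}, the code $\Phi(\F_h)^\perp$ satisfies (a).
\end{proof}

\begin{remark}
Let $(q,k)\ne(2,2)$. Taking $K=\F_p$ and unions of cosets, Theorem \ref{thm:index} decides the existence of a $\lambda$-fold perfect code for every $\lambda<\V_k$ such that $q^{nm}\le\V_k/\gcd(\lambda,\V_k)\le\varepsilon\sqrt t$. Since $\kappa_k$ is coprime to $p$, the divisibility of the volume is the only obstruction at the prime $p$ in this range.
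\end{remark}

\section{Explicit results}\label{sec:explicit}

We keep the setting of Section \ref{sec:many} and start with radius two. By \eqref{eq:C12},
\begin{equation}\label{eq:L2}
2\cL_2=f(T_1)-(q-1)(q+2)T_2,\qquad f(x)=x^2-(q^n+q^m-q-4)x+2-s_1t .
\end{equation}
The discriminant of $f$ is
\[
\Delta=(q^n+q^m-q-4)^2-8+4t\,\frac{(q^n-1)(q^m-1)}{q-1}.
\]
For $n=1$, which is the Hamming metric, the same identity holds with $T_2=0$, so $\Delta$ has to be a perfect square. For $n\geq2$ this requirement becomes a congruence.

\begin{corollary}\label{cor:radius2}
Let $q\ge3$ and $2\le n\le m$. If $\Delta$ is not a square modulo $q+2$, then $(\F_q^{n\times m})^t$ contains no multifold perfect code of radius two. If $\Delta$ is a square modulo $q+2$ and $q^{nm}\le q^\rho\le\varepsilon\sqrt t$, where $\varepsilon>0$ depends only on $q,n,m$, then it contains a linear one of codimension $\rho$ if and only if $q^\rho$ divides $\V_2$.
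\end{corollary}
\begin{proof}
By \eqref{eq:L2}, a zero of $L_2$ gives a root of $f$ modulo $q+2$. This proves the first assertion.

For the second we verify the congruence in Theorem \ref{thm:index}(c). Let $Q$ be the part of $(q-1)(q+2)$ coprime to $p$. For odd $q$ we have $Q=2|\kappa_2|$, and for even $q$ the number $Q=|\kappa_2|$ is odd. In both cases $\kappa_2\mid L_2(\br)$ if and only if $Q\mid f(T_1(\br))$. On the profiles with entries in $\{n-1,n\}$, the function $T_1$ takes the values $tP_1(n)+iq^m$ for $0\le i\le t$. For large $t$ these cover all residues modulo $Q$. So it suffices to find a root of $f$ modulo each prime power $\ell^e$ exactly dividing $Q$.

If $\ell\mid q-1$, then $f\equiv(x+1)(x+2)\pmod\ell$ and Hensel's lemma applies. Otherwise $\ell$ is odd and $\ell^e\mid q+2$, so a square root of $\Delta$ gives a root of $f$.
\end{proof}

For example, let $q=3$ and let $n$ and $m$ be multiples of $4$. Then $\Delta\equiv2\pmod5$. So there is no perfect or multifold perfect code of radius two, for any number of blocks. The periodic set in Theorem \ref{thm:localglobal} can therefore be empty. In the smallest binary case it is as follows.

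\begin{corollary}
For large $t$, the space $(\F_2^{2\times2})^t$ contains a multifold perfect code of radius two if and only if $t\equiv2\pmod8$ or $t\equiv1\pmod{32}$.
\end{corollary}
\begin{proof}
If $\br$ has $t_0$ zero entries, then $t+T_1+T_2=16t_0$, and \eqref{eq:L2} becomes $2L_2=(T_1+1)^2+1-5t-64t_0$. Since $P_1$ takes the values $9,1,-3$, for large $t$ the residues of $T_1$ modulo $64$ are exactly those congruent to $t$ modulo $4$. By Theorem \ref{thm:localglobal} we have to solve $x^2\equiv5t-1\pmod{64}$ with $x\equiv t+1\pmod4$. For even $t$ this is possible exactly when $5t-1\equiv1\pmod8$. For $t\equiv1\pmod4$ it is possible exactly when $5t-1\equiv4\pmod{32}$. For $t\equiv3\pmod4$ it is impossible.
\end{proof}

We finish by showing that every radius $k\geq2$ occurs over every field. For this we need to know that the volume can be divisible by any power of $p$. We write $\V_k(t)=[z^k]F_0(z)^t/(1-z)$.

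\begin{lemma}\label{lem:hensel}
Let $p^b\le k<p^{b+1}$. For every $e\ge1$ there is a residue class of $t$ modulo $p^{b+e}$ on which $p^e$ divides $\V_k(t)$.
\end{lemma}
\begin{proof}
Write $k=dp^b+k'$ with $1\le d<p$ and $0\le k'<p^b$, and work in $\Z[z]/(z^{k+1})$. By Lemma \ref{lem:digits} we have $F_0\equiv1-z\pmod p$, and so
\[
F_0^{p^{b+1}}\equiv(1-z^{p^b})^p=1+pH\pmod{p^2},\qquad H=\sum_{i=1}^d\frac{(-1)^i}p\binom piz^{ip^b}.
\]
Taking $p$-th powers repeatedly gives $F_0^{p^{b+e}}\equiv1+p^eH\pmod{p^{e+1}}$ for all $e\ge1$. For $p=2$ this uses $H^2=0$. In particular, $\V_k(t)$ modulo $p^e$ depends only on $t$ modulo $p^{b+e}$.

Let $t\equiv k'+1\pmod{p^{b+1}}$. Then $F_0^t/(1-z)\equiv(1-z)^{k'}\pmod p$. Hence $p\mid\V_k(t)$, and for all integers $x\ge0$
\[
\V_k(t+xp^{b+e})\equiv\V_k(t)+xp^e\,[z^k](1-z)^{k'}H\pmod{p^{e+1}}.
\]
The last coefficient is $\pm\frac1p\binom pd$, which is coprime to $p$. So if $p^e\mid\V_k(t)$, then a suitable $x$ gives divisibility by $p^{e+1}$. The assertion follows by induction on $e$.
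\end{proof}

\begin{theorem}\label{thm:everyradius}
Let $q$ be a prime power and let $2\le k\le m$. For every $\rho\ge km$, the space $(\F_q^{k\times m})^t$ contains a linear multifold perfect code of radius $k$ and codimension $\rho$ for all $t$ in an infinite arithmetic progression with first term $O(q^{2\rho})$ and difference $O(q^\rho)$. In particular, $\lambda=O(t^{k-1/2})$ is attained for infinitely many $t$. The implied constants depend only on $q$, $k$ and $m$.
\end{theorem}
\begin{proof}
Put $n=k$ and $h=q^\rho$. If $(q,k)=(2,2)$, then Lemma \ref{lem:hensel} gives a residue class of modulus $O(h)$ on which $2h\mid\V_2(t)$.

Otherwise $\kappa_k$ is coprime to $p$. By Lemma \ref{lem:hensel} and the Chinese remainder theorem, there is a residue class of modulus $O(h)$ on which $h\mid\V_k(t)$ and $t\equiv1\pmod{|\kappa_k|^k}$. For such $t$ we have $F_0^{t-1}\equiv1$ modulo $(\kappa_k,z^{k+1})$, by the group argument in the proof of Theorem \ref{thm:localglobal}. Hence
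\[
L_k(1,0,\dots,0)\equiv[z^k]\frac{F_1(z)}{1-z}=0\pmod{\kappa_k},
\]
because $F_1(z)/(1-z)$ is a polynomial of degree $k-1$.

In both cases Theorem \ref{thm:index}, with $K=\F_q$, applies to all $t\ge h^2/\varepsilon^2$ in the class. The least such $t$ has order $h^2$, and for it $\lambda=\V_k/h=O(t^{k-1/2})$.
\end{proof}

\section{Conclusions}

Over $\F_q$, the least number of blocks is $q$ for a multifold perfect code and $q+1$ for a perfect code. Two blocks of equal size admit a multifold perfect code only in three binary cases. With many equal blocks and radius $2\le k\le n$, existence is decided by a congruence. For $(q,k)\ne(2,2)$ and indices between $q^{nm}$ and $\varepsilon\sqrt t$, the divisibility of the volume exploited in \cite{DRZ} is the only obstruction at the characteristic.

Several cases remain open. We have not classified the multifold perfect codes with two binary blocks of different sizes. The local-global principle is proved only for $k\le n$, since for larger radius there are fewer unknowns than scales. Theorem \ref{thm:index} leaves a factor of two undecided when $q=k=2$, and it does not cover indices outside the stated range. Finally, the codes of Theorem \ref{thm:index} have index smaller than $\V_1$, and hence minimum distance at most two. It would be interesting to know whether the index can be raised from order $\sqrt t$ to order $t$.

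\end{document}
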